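# Sharp Accuracy Bounds for Consensus-Based Penalty Dynamics in Nonsmooth Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun and Hu showed that a distributed penalty algorithm steers the players of a nonsmooth strongly monotone game into an η-neighborhood of the normalized Nash equilibrium once a gain ε is small enough. They left the relation between η and ε undetermined. We determine the worst-case relation for scalar actions and any connected undirected graph, up to constants that depend on the graph and the fixed gains. It is governed by the modulus of continuity of each player's subdifferential in the rivals' actions. For a Hölder exponent $\beta\in[0,1)$, the worst ultimate error has order $\varepsilon^{\beta/(1-\beta^2)}$ with three or more players. It has order $\varepsilon^{1/(2-2\beta)}$ with two players whose constraints are private, and every such two-player game has semiglobal error $O(\sqrt\varepsilon)$ without any assumption on the modulus. With three players there is no universal rate: for one game with a continuous pseudogradient, the error can exceed any prescribed vanishing function of ε along a sequence $\varepsilon\to0$.**

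***Index Terms*—Lower bounds, Nash equilibrium seeking, nonsmooth analysis, penalty methods, singular perturbation.**

## I. Introduction

### A. Literature Review

*1) Consensus-Based Seeking:* When players see only their neighbors, each can run gradient play on a consensus estimate of the action profile. Ye and Hu [2] proved exact convergence of this scheme at small fixed gains for strongly monotone games with $C^2$ costs. The exact convergence results in [3]–[6] assume a Lipschitz pseudogradient, and the regularized penalty method in [7] assumes $C^2$ costs. The proximal-point method in [8] admits discontinuous maps, under a restricted monotonicity condition on the extended space of estimates.

Sun and Hu [1] treated nonsmooth costs and constraints under strong monotonicity of the game itself. Their conclusion is practical convergence: for every $\eta>0$, the error eventually falls below $\eta$ if the gain $\varepsilon$ is small enough. The proof adapts a compactness argument from [9] and gives no rate. They point out at the end of [1, Appendix D] that $\eta$ cannot be recovered from $\varepsilon$ by their analysis.

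*2) Perturbed Differential Inclusions:* Qualitative limit theorems for singularly perturbed inclusions are classical; see [9], [10]. For one-sided Lipschitz inclusions, a small error in the argument causes an error of square-root order in the solution [11], and a stronger componentwise condition improves this order [12]. The square-root estimate requires all components to be evaluated at one common point. In a distributed game each player uses a different point, so that estimate does not apply.

### B. Motivation and Contribution

We ask whether the neighborhood in [1] is necessary, and how large it is. The contributions are the following.

1) We bound the ultimate error in terms of a modulus $\omega$ that measures only the dependence on the rivals' actions. The bound is independent of the penalty parameter and of any nonsmoothness in a player's own action (Theorem 1).

2) For two players with private constraints, we prove a better bound, which remains effective when $\omega$ does not vanish at zero (Theorem 2).

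3) We construct games that attain these bounds for every concave modulus, every connected undirected graph, and every choice of the fixed gains (Theorem 3). The error persists on an open set of initial conditions, including some with exact initial estimates.

4) For moduli that vanish at zero and are not Lipschitz, one fixed game attains the bound along a sequence $\varepsilon\to0$ (Theorem 4). Thus [1, Ths. 3 and 4] cannot be strengthened to exact convergence. With three or more players, they cannot be given any rate.

To our knowledge, neither matching bounds of this kind nor the difference between two and three players has appeared before. The lower bounds concern the dynamics of [1], rather than all distributed algorithms.

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hausdorff distance, $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, and $[u]_+=\max\{u,0\}$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the graph and the gains $k_i,w_{ij}$ unless stated otherwise.

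A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We allow $\omega(0)>0$. Concavity gives

$$\omega(r)\min\{1,d/r\}\le\omega(d),\qquad r>0,\ d\ge0. \tag{1}$$

## III. Problem Formulation

Each of $N\ge2$ players chooses $x_i\in\mathbb R$ to minimize $f_i(x)$. There are private constraints $g_{ik}(x_i)\le0$ and shared constraints $g_l(x)\le0$, $h_s(x)=0$. Put $F_i=\partial_{x_i}f_i$ and $F=F_1\times\cdots\times F_N$.

*Assumption 1:* Each $f_i$ is continuous, and convex in $x_i$.

*Assumption 2:* The functions $g_{ik},g_l$ are convex, the $h_s$ are affine, and the feasible set is nonempty and compact.

*Assumption 3:* $F$ is $\rho$-strongly monotone on $\mathbb R^N$.

These are the assumptions of [1], with continuity made explicit. They make $F$ locally bounded and upper semicontinuous, with compact convex values. Define the penalty

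$$P(x)=\sum_l[g_l(x)]_++\sum_s|h_s(x)|+\sum_{i,k}[g_{ik}(x_i)]_+ .$$

For $\alpha>0$, let $x^*$ be the unique zero of $F+\alpha\partial P$. Under the strong Slater condition and for large $\alpha$, this is the normalized Nash equilibrium [1, Lemmas 2 and 3].

The players communicate over a connected undirected graph with weights $a_{ik}$. Player $i$ holds an estimate $y_i\in\mathbb R^N$ with $y_{ii}=x_i$. In slow time, the algorithm [1, (15)] is

$$\dot x\in-K\Big(\prod_iF_i(y_i)+\alpha\partial P(x)\Big),\qquad \varepsilon\dot y_{ij}=-w_{ij}\sum_ka_{ik}(y_{ij}-y_{kj}),\quad j\ne i, \tag{2}$$

where $K=\operatorname{diag}(k_i)$ and $k_i,w_{ij}>0$. The *ultimate error* of a solution is

$$\eta=\limsup_{t\to\infty}\|x(t)-x^*\|.$$

Let $\mathcal G(\rho,\omega)$ be the class of games satisfying Assumptions 1–3 and

$$d_H(F_i(x),F_i(x'))\le\omega(\|x-x'\|)\quad\text{whenever }x_i=x_i'. \tag{3}$$

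The estimation errors $e_{ij}=x_j-y_{ij}$ satisfy

$$\varepsilon\dot e^j=-H_je^j+\varepsilon\dot x_j\mathbf 1,\qquad e^j=(e_{ij})_{i\ne j}. \tag{4}$$

Here $H_j$ is the Laplacian with row and column $j$ removed and row $i$ multiplied by $w_{ij}$. It is a nonsingular M-matrix. Hence $-H_j$ is Hurwitz, and $\tau_{ij}=(H_j^{-1}\mathbf 1)_i>0$. Stack the errors into $e$, let $H$ be block diagonal with blocks $H_j$, and fix $\Pi\succ0$ with $\Pi H+H^T\Pi=2I$.

The results are expressed through the following function, which is nonincreasing in $r$:

$$\Theta_N(\varepsilon,r)=\begin{cases}\varepsilon\,\omega(r)^2/r^2,&N=2,\\ \omega(\varepsilon\,\omega(r))/r,&N\ge3.\end{cases}$$

*Remark 1:* By (1), multiplying $\omega$ or $r$ by a constant changes $\Theta_N$ by at most a constant factor. The substitution $x=x^*+K^{1/2}\tilde x$ changes $\rho$, $\omega$, and distances by constant factors. All constructions and proofs therefore take $K=I$ and $x^*=0$.

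## IV. Upper Bounds on the Ultimate Error

### A. Any Number of Players

*Theorem 1:* Let the game belong to $\mathcal G(\rho,\omega)$, and let $\varepsilon\rho\le1$. Every bounded solution of (2) satisfies

$$\rho\eta\le C\,\omega(\varepsilon\,\omega(\eta)).$$

If $\omega(r)/r\to0$ as $r\to\infty$, then every solution is bounded.

*Proof:* See Appendix A. ∎

At distance $\eta$ from $x^*$, the average speed is $O(\omega(\eta))$. The estimates then lag by $O(\varepsilon\omega(\eta))$, and one more application of $\omega$ gives the error in the subgradients.

### B. Two Players

*Theorem 2:* Let $N=2$, let the game belong to $\mathcal G(\rho,\omega)$, and let all constraints be private. Every bounded solution of (2) satisfies

$$\rho\eta^2\le C\varepsilon\,\omega(\eta)^2.$$

Condition (3) is needed only on the square $\max_i|x_i-x_i^*|\le\eta$.

*Proof:* See Appendix B. ∎

The proof compares the two players at different times, so that both subgradients can be related to a common point. Growth of $x_2^2$ is then charged to an earlier decrease of $x_1^2$. The main difficulty is that the time shift must grow whenever player 1 stalls.

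## V. Matching Lower Bounds

### A. Construction

Only players 1, 2, or players 1, 2, 3, will be *active*. The others have decoupled quadratic costs and serve as relays. In this subsection, $x$ and $e$ refer to the active coordinates, the penalty is absent, and the gain is called $\delta$. The field $F$ is continuous and satisfies

$$\|F(x)\|\le10(1+\|x\|). \tag{5}$$

*Lemma 1:* There is a constant $U\ge1$ such that, for small $\delta$, every solution with $\|e(0)\|<\delta$ has $\|e(t)\|\le U\delta$ whenever $\|x(t)\|\le2$.

For $z\in\mathbb R^2$, write $z^\perp=(z_2,-z_1)$. The first mechanism is the familiar outward spiral of a lagged rotation, as in gradient descent–ascent on bilinear games.

*Lemma 2:* There is $c_1>0$ with the following property. Let two players be active, let $\delta$ be small, and suppose that $\|F(x)-x^\perp\|\le c_1\delta$ for $\|x\|\le2$. If $5/4<\|x(0)\|<2$ and $\|e(0)\|<\delta$, then $\|x(t)\|>1$ for all $t\ge0$.

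For three active players, use the orthonormal coordinates

$$z=\Big(\frac{x_1+x_2}{\sqrt2},\,x_3\Big),\qquad n=\frac{x_1-x_2}{\sqrt2},$$

and put

$$\tau=\frac{\tau_{12}+\tau_{21}}4,\qquad \theta(z)=\frac{z_1z_2}{\max\{\|z\|,3/4\}^3},\qquad\lambda=8(1+\theta).$$

The function $\theta$ is Lipschitz, and $|\theta|\le2/3$.

*Lemma 3:* For all sufficiently small $c_2>0$, the following holds. Let $\mu\le c_2$ and $0<\delta\le c_2\mu$. Suppose that on $\{\|z\|\le2,\ |n|\le3U\delta\}$ the field $F$ is within $c_2\mu$ of

$$(z,n)\mapsto\Big(z^\perp+\mu z,\ \ \mu n+\frac{\mu\lambda(z)}{\tau\delta}\,n\Big). \tag{6}$$

If $\big|\|z(0)\|-1\big|<1/10$, $|n(0)|<\delta$, and $\|e(0)\|<\delta$, then $\big|\|z(t)\|-1\big|<1/5$ for all $t\ge0$.

*Remark 2:* The steep term in (6) vanishes on the plane $n=0$. Players 1 and 2, however, perceive themselves on opposite sides of this plane, so it acts on $z_1$ as friction. The friction varies at twice the rotation frequency and sustains the oscillation, as in parametric resonance. It overcomes damping of order $\mu$, whereas Lemma 2 overcomes only damping of order $\delta$.

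We now extend the rotation and the steep term to bounded maps. Define

$$\mathcal A(z)=\min\{1,[4-\|z\|]_+\}\,z^\perp+6\min\{2,[\|z\|-2]_+\}\frac z{\|z\|},\qquad \mathcal A(0)=0,$$

$$\mathcal B(z,u)=\frac8\tau\operatorname{sgn}(u)\Big(\min\{|u|,6U\}+\theta(z)\min\{|u|,[6U-|u|]_+\}\Big).$$

Both are bounded and Lipschitz, with $\|\mathcal A(z)\|\le4\|z\|$ and $|\mathcal B(z,u)|\le C|u|$. Moreover, $\mathcal A(z)=z^\perp$ for $\|z\|\le2$, and $\mathcal B(z,u)=\lambda(z)u/\tau$ for $|u|\le3U$.

*Lemma 4:* The map $\mathcal A$ is monotone. The map $(z,n)\mapsto(0,\mathcal B(z,n/\delta))$ becomes monotone after adding $C\delta$ times the identity.

*Proof of Lemmas 1–4:* See Appendix C. ∎

### B. Main Results

A game *misses by $r$ at gain $\varepsilon$* if there is an open set of initial states, containing a state with exact estimates, from which every solution of (2) is bounded and satisfies $\|x(t)-x^*\|\ge r$ for all $t\ge0$.

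*Theorem 3:* Fix $N\ge2$, a connected undirected graph, and gains $k_i,w_{ij}>0$. There is a constant $C$ such that, for every modulus $\omega$, if

$$\varepsilon\rho\le1/C\qquad\text{and}\qquad\Theta_N(\varepsilon,r)\ge C\rho,$$

then some game in $\mathcal G(\rho,\omega)$ misses by $r$ at gain $\varepsilon$. The game has a continuous pseudogradient and only box constraints, and the conclusion holds for every $\alpha>0$.

*Proof:* See Appendix D. ∎

Theorems 1 and 2 say that a positive error satisfies $\Theta_N(\varepsilon,\eta)\ge c\rho$. Theorem 3 is the converse, up to the constant.

*Theorem 4:* In the setting of Theorem 3, suppose that $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$. Let $\varepsilon_m\to0$ and $r_m\to0$ satisfy $\Theta_N(\varepsilon_m,r_m)\ge C\rho$. Then one game in $\mathcal G(\rho,\omega)$, with a continuous pseudogradient and box constraints, misses by $r_m$ at gain $\varepsilon_m$ for infinitely many $m$. The corresponding initial states tend to the equilibrium.

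*Proof:* See Appendix E. ∎

*Remark 3:* In these examples, all actions and estimates stay in the interior of the feasible set. Theorems 3 and 4 therefore also hold for the squared-penalty algorithm [1, (16)].

## VI. Resulting Rates

*Corollary 1:* Let $\omega(r)=Lr^\beta$ with $0\le\beta<1$, and let $\varepsilon\rho\le c$. Let $E_N$ be the supremum of $\eta$ over all games in $\mathcal G(\rho,\omega)$ and all solutions, with private constraints only when $N=2$. Up to factors depending on $\beta$, the graph, and the gains,

$$E_2\asymp\Big(\frac{\varepsilon L^2}{\rho}\Big)^{\frac1{2-2\beta}},\qquad E_N\asymp\Big(\frac{\varepsilon^\beta L^{1+\beta}}{\rho}\Big)^{\frac1{1-\beta^2}}\quad(N\ge3).$$

*Proof:* All solutions are bounded by Theorem 1. Solve $\Theta_N(\varepsilon,r)\asymp\rho$ and apply Theorems 1–3. ∎

For $\beta=1$, both expressions for $\Theta_N$ equal $\varepsilon L^2$. Bounded solutions then converge exactly when $\varepsilon\rho\le1$ and $\varepsilon L^2<c\rho$, in agreement with the Lipschitz theory [2], [3].

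*Corollary 2:*

a) Let $N=2$, let Assumptions 1–3 hold, and let all constraints be private. Let $G$ bound $\|F\|$ on the square $\max_i|x_i-x_i^*|\le1$. Every solution with $\eta\le1$ satisfies $\eta\le CG\sqrt{\varepsilon/\rho}$.

b) Let $N\ge3$, and let $\eta_0(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. For every connected undirected graph, all gains, and every $\rho>0$, some game satisfying Assumptions 1–3 misses by $\eta_0(\varepsilon_m)$ at gain $\varepsilon_m$ along a sequence $\varepsilon_m\to0$. It has a continuous pseudogradient and box constraints.

*Proof:* For a), use Theorem 2 with $\omega\equiv2G$. For b), choose $\varepsilon_m\to0$ so that the numbers $r_m=\eta_0(\varepsilon_m)$ are summable and at most 1. Put

$$\omega(d)=\sqrt d+C\rho\sum_m\min\{r_m,d/\varepsilon_m\}.$$

This modulus meets the hypotheses of Theorem 4, and $\omega(\varepsilon_m\omega(r_m))\ge\omega(\varepsilon_mr_m)\ge C\rho r_m$. ∎

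Under the hypotheses of [1, Th. 3], the condition $\eta\le1$ holds on any bounded set of initial states once $\varepsilon$ is small. Part a) thus gives that theorem the rate $\sqrt\varepsilon$ for two players with private constraints.

## VII. Conclusion

The neighborhood in the convergence theorems of [1] cannot be removed. Its worst-case radius is determined by $\rho\eta\asymp\omega(\varepsilon\omega(\eta))$ for three or more players, and by $\rho\eta^2\asymp\varepsilon\omega(\eta)^2$ for two players with private constraints. For two players with shared constraints, our results place the worst case between these two laws but do not identify it.

## Appendix

### A. Proof of Theorem 1

By (3), $-\dot x$ lies within $C\omega(\|e\|)$ of $F(x)+\alpha\partial P(x)$. Strong monotonicity gives

$$\tfrac d{dt}\|x\|\le-\rho\|x\|+C\omega(\|e\|)\quad\text{a.e.} \tag{7}$$

The estimates are outputs of a stable linear filter driven by $x$, whose $L^\infty$ gain does not depend on $\varepsilon$. Hence

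$$\|e(t)\|\le C\Big(\|e(0)\|+\sup_{s\le t}\|x(s)\|\Big),\qquad\limsup_{t\to\infty}\|e(t)\|\le C\eta .$$

With (7), the first inequality proves boundedness when $\omega(r)=o(r)$.

Now let $0<\eta<\infty$. The function

$$g(x)=\sum_if_i(x_i,0_{-i})+\alpha P(x)$$

is $\rho$-strongly convex and is minimized at 0. Subtract a constant so that $g(0)=0$. By (3), for large $t$ we have $-\dot x=\xi+d$ with $\xi\in\partial g(x)$ and $\|d\|\le D:=C\omega(\eta)$. The convex chain rule [13, Lemma 3.3] and strong convexity give

$$\dot g=\xi^T\dot x\le-\tfrac12\|\dot x\|^2+\tfrac12D^2,\qquad\rho g\le\tfrac12\|\xi\|^2\le\|\dot x\|^2+D^2 .$$

Therefore $\dot g\le-\frac14\|\dot x\|^2-\frac\rho4g+D^2$. By (4),

$$\tfrac d{dt}\,e^T\Pi e\le-\|e\|^2/\varepsilon+C\varepsilon\|\dot x\|^2 .$$

Let $W=g+\kappa e^T\Pi e/\varepsilon$ with a small constant $\kappa$. Since $\varepsilon\rho\le1$, there is $\gamma=c\rho\le\rho$ such that

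$$\dot W\le-\gamma W-c\|e\|^2/\varepsilon^2+D^2$$

for large $t$. As $W\ge0$,

$$\limsup_{t\to\infty}\int_0^t\gamma e^{-\gamma(t-s)}\|e(s)\|^2ds\le C\varepsilon^2D^2 .$$

Integrate (7) with $\gamma$ in place of $\rho$. The Jensen and Cauchy–Schwarz inequalities give $\gamma\eta\le C\omega(C\varepsilon D)$, and (1) completes the proof.

### B. Proof of Theorem 2

*Step 1: Normalization.* Absorb the private penalties into the costs. This preserves $\rho$ and $\omega$, and gives $0\in F(0)$. With $\hat x_1=y_{21}$ and $\hat x_2=y_{12}$, the system is

$$-\dot x_1\in F_1(x_1,\hat x_2),\qquad-\dot x_2\in F_2(\hat x_1,x_2),\qquad\varepsilon_i\dot{\hat x}_i=x_i-\hat x_i,$$

where the $\varepsilon_i$ are fixed multiples of $\varepsilon$.

Let $R=\limsup_t\max_i|x_i(t)|$, so that $R\le\eta\le\sqrt2R$. Assume $R>0$. By the Arzelà–Ascoli theorem and the convergence theorem for inclusions [14, Sec. 1.4], suitable time translates converge to a bounded solution defined on all of $\mathbb R$. After relabeling the players and reflecting the axes, this solution satisfies

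$$|x_i|\le R,\qquad x_2(0)=R,\qquad\hat x_1(0)\ge0,\qquad\hat x_i(t)=\int_0^\infty e^{-h}x_i(t-\varepsilon_ih)\,dh .$$

Let $D=\omega(R)$, and let $F_i^0(u)$ be $F_i$ at own action $u$ and rival action 0. Then $-\dot x_i$ lies within $D$ of $F_i^0(x_i)$. Consider the compact interval

$$I_i=\{u:F_i^0(u)\cap[-D,D]\ne\emptyset\}.$$

The distance from $x_i$ to $I_i$ decays at exponential rate $\rho$. It is bounded on $\mathbb R$, so it is zero. In the interior of $I_i$ we have $F_i^0\subset[-D,D]$, and $\dot x_i=0$ at almost every time when $x_i$ is an endpoint. Hence $|\dot x_i|\le2D$ a.e. Also $\rho R\le D$, since $R\in I_2$.

Rescale space by $R$, the field by $2D$, and time by $R/(2D)$. The parameters become

$$\varrho=\frac{\rho R}{2D}\le\frac12,\qquad\delta_i=\frac{2D\varepsilon_i}R.$$

Write $\delta=\delta_1$, so $\delta_2\le C\delta$. Now $|x_i|\le1$, $|\dot x_i|\le1$, and $|x_i-\hat x_i|\le\delta_i$. Let $Q$ be the rescaled rectangle $I_1\times I_2$ intersected with $[-1,1]^2$. It contains $x(t)$ and $\hat x(t)$, and $F_1(p)$ meets $[-1,1]$ for every $p\in Q$.

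We must prove $\varrho\le C\delta$. Suppose instead that $\varrho\ge C_0\delta$ for a large constant $C_0$. Then $\delta$ is small. No constant below depends on $C_0$.

*Step 2: The motion before time 0.* Put $a=\hat x_1(0)$. Since $x_2$ is maximal at time 0, upper semicontinuity gives $\min F_2(a,1)\le0$. Thus $\min F_2(a,p_2)\le0$ for $0\le p_2\le1$. Monotonicity against the origin gives $a\xi\ge\varrho(a^2+p_2^2)$ for all $\xi\in F_1(a,p_2)$. Consequently $a>0$ and

$$\min F_1(p)\ge\varrho\max\{a,2p_2\}\qquad(p_1\ge a,\ 0\le p_2\le1). \tag{8}$$

By upper semicontinuity, $F_1>0$ on $[a-\nu,\infty)\times[0,1]$ for some $\nu>0$.

Let $(T,0]$ be the maximal interval ending at 0 on which $\hat x_2>0$. Following the solution backward shows:

(M) If $t'\in(T,0]$ and $x_1(t')\ge a$, then $x_1$ decreases on $(T,t']$ at rate at least $\varrho a$.

Since $a$ is an average of past values of $x_1$, some $t'\le0$ has $x_1(t')\ge a$. Boundedness and (M) therefore force $T>-\infty$, and $\hat x_2(T)=0$.

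Let $Y=\max\{x_1,\hat x_1\}$. On $[T,0]$ we have $\dot Y\le0$ a.e. where $Y>a-\nu$. Since $Y(0)\ge a$, the function $Y$ is nonincreasing and at least $a$ on $[T,0]$. We claim that

$$\hat x_1(s)=Y(s)\quad\text{if }s\in[T,0]\text{ and }x_2(s)\ge\sqrt\delta/2. \tag{9}$$

Indeed, $\hat x_2\ge\sqrt\delta/4$ on $[s-\sqrt\delta/8,s]$. Where $d=x_1-\hat x_1$ is positive on this interval, (8) gives $\dot d\le-\varrho\sqrt\delta/2-d/\delta$. If $d(s)>0$, backward integration yields

$$d(s-\sqrt\delta/8)\ge\tfrac12\varrho\delta^{3/2}\big(e^{1/(8\sqrt\delta)}-1\big)>\delta,$$

which is impossible.

*Step 3: A two-time inequality.* Let $M(s)=\max_{[T,s]}x_2$. Call a time *regular* if the inclusion holds there. Let $\mathcal R$ be the set of regular $s\in(T,0)$ with $x_2(s)=M(s)\ge\sqrt\delta/2$ and $\dot x_2(s)=\dot M(s)$. Then $\dot M=0$ a.e. on $\{M\ge\sqrt\delta/2\}\setminus\mathcal R$.

Take $s\in\mathcal R$ and a regular $t\in(T,s]$. Since $\hat x_2(T)=0$, we have $0<\hat x_2(t)<M(s)$. Define two points of $Q$:

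$$p=\big(\min\{x_1(t),\hat x_1(s)\},\ \hat x_2(t)\big),\qquad v=(\hat x_1(s),M(s)).$$

There is $\xi_1\in F_1(p)\cap[-1,1]$ with $p_1\xi_1\le-p_1\dot x_1(t)$. If $p_1=x_1(t)$, take $\xi_1=-\dot x_1(t)$. Otherwise $0<p_1<x_1(t)$ by (9), and any choice works because $F_1$ is monotone in its first argument.

Choose any $\xi_2\in F_2(p)$ and $\xi_1'\in F_1(v)\cap[-1,1]$. Since $F$ is a product, $(\xi_1,\xi_2)\in F(p)$ and $(\xi_1',-\dot M(s))\in F(v)$. Monotonicity between $p$ and 0, and between $v$ and $p$, gives

$$-p_2\xi_2\le p_1\xi_1-\varrho p_2^2,\qquad\dot M(s)\le-\xi_2+2\,\frac{v_1-p_1}{v_2-p_2}.$$

Combining these,

$$\hat x_2(t)\dot M(s)\le-p_1\dot x_1(t)-\varrho\hat x_2(t)^2+2\hat x_2(t)\frac{[\hat x_1(s)-x_1(t)]_+}{M(s)-\hat x_2(t)}. \tag{10}$$

*Step 4: Stalls.* Fix a power of two $b\in[\sqrt\delta,1/2]$. Let $s_-$ and $s_+$ be the first times at which $M=b$ and $M=2b$. Put $J=\lceil10\log(1/\delta)\rceil$, so that $J\delta=o(\sqrt\delta)$.

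For $2\le j\le J$, call $s\in[s_-,s_+]$ *$j$-stalled* if

$$x_1\le\hat x_1(s)\quad\text{and}\quad x_2\ge3b/4\qquad\text{throughout }[s-j\delta,s].$$

The second condition is automatic for $s\in\mathcal R$. It implies $\hat x_2\ge b/2$, so the window lies in $(T,0]$. Let $s_j$ be the first $j$-stalled time, or $s_+$ if there is none, and put $s_1=s_-$. Then $s_1\le s_2\le\dots\le s_J$.

Suppose that $s_j$ is $j$-stalled. Put $\zeta=\hat x_1(s_j)=Y(s_j)$ and $\gamma=e^{2-j}$. On the window,

$$\tfrac d{dt}\big[e^{t/\delta}(\hat x_1-\zeta)\big]=-e^{t/\delta}(\zeta-x_1)/\delta\le0 .$$

The bracket vanishes at the right end, and $\hat x_1-\zeta\le\hat x_1-x_1\le\delta$ at the left end. It follows that $\hat x_1\ge\zeta$ on the window and that

$$\int_{s_j-2\delta}^{s_j-\delta}(\zeta-x_1)\,dt\le\gamma\delta^2,\qquad\hat x_1(s)\le\zeta+\gamma\delta\quad(s_j-2\delta\le s\le0).$$

For $s\ge s_j$, the last bound follows from the monotonicity of $Y$.

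Some regular $t\in[s_j-2\delta,s_j-\delta]$ satisfies both $\zeta-x_1(t)\le3\gamma\delta$ and $-\dot x_1(t)\le3\gamma$. Otherwise $\zeta-x_1(t)\ge3\gamma(t-s_j+2\delta)$ throughout this interval, contradicting the integral bound.

Use this $t$ in (10), with $s\in\mathcal R$ and $s\ge s_j-\delta$. We have $-3\gamma\delta\le p_1\le1$, so $-p_1\dot x_1(t)\le3\gamma$. The positive part is at most $4\gamma\delta$, and $b/2\le\hat x_2(t)\le M(s_j-\delta)$. Hence

$$\dot M(s)\le\frac{14\sqrt\gamma}b-\frac{\varrho b}2\qquad\text{once }M(s)-M(s_j-\delta)\ge\sqrt\gamma\,\delta .$$

Integration gives

$$M(s)-M(s_j-\delta)\le Ce^{-j/2}b^{-1}\big(\delta+|\mathcal R\cap[s_j,s]|\big),\qquad s_j\le s\le s_+ . \tag{11}$$

For $j=J$, the bound on $\dot M$ is negative, since $\sqrt\gamma\le e\delta^5$ and $\varrho b^2\ge\delta^2$. Thus, whether or not a $J$-stalled time exists,

$$M(s_+)-M(s_J)\le\delta,\qquad\Lambda:=|\mathcal R\cap[s_-,s_J]|\ge b-\delta\ge b/2. \tag{12}$$

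*Step 5: Pairing the times.* For $1\le j<J$, let $A_j=[s_j+2\delta,s_{j+1}-\delta)$, which may be empty. The rest of $[s_-,s_+]$ is covered by $[s_J,s_+]$ and the intervals $[s_j-\delta,s_j+2\delta]$. Those intervals for which no $j$-stalled time exists all coincide. By (11) and (12), the increase of $M$ on this remainder is at most

$$C\delta+\sum_{j\ge2}\min\{3\delta,C\delta e^{-j/2}/b\}\le C\delta/\sqrt b .$$

So the remainder contributes at most $C\delta\sqrt b$ to $\int M\dot M$. Also,

$$\Big|\mathcal R\cap\bigcup_jA_j\Big|\ge\Lambda-3J\delta\ge\Lambda/2 .$$

Pair $s\in A_j\cap\mathcal R$ with $t=s-(j+1)\delta$. Since $s$ is not $(j+1)$-stalled, some $t'\in[t,s]$ has $x_1(t')>\hat x_1(s)$. By (9) and (M), $x_1$ decreases on $(T,t']$, and

$$Y(s_+)\le\hat x_1(s)\le x_1(t)\le Y(s_-). \tag{13}$$

The last inequality is clear if $t\ge s_-$. If $t<s_-$, then $j\ge2$ and $t$ lies in the stall window of $s_j$, so $x_1(t)\le Y(s_j)\le Y(s_-)$.

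The pairing is injective. To see this, let $A_j$ and $A_l$ be nonempty with $j<l$. Then $s_l$ is $l$-stalled, and $\hat x_1\ge\hat x_1(s_l)$ on its window. Hence every time in $[s_l-(l-j-1)\delta,s_l]\cap[s_-,s_+]$ is $(j+1)$-stalled. Since $s_{j+1}>s_-$, we get $s_{j+1}\le s_l-(l-j-1)\delta$. The translate of $A_j$ therefore ends before the translate of $A_l$ begins.

For paired times, the positive part in (10) vanishes by (13), and $M(s)-\hat x_2(t)\le Cj\delta$. Thus, for a.e. $s\in A_j\cap\mathcal R$,

$$M(s)\dot M(s)+\varrho b^2/4\le-x_1(t)\dot x_1(t)+Cj\delta\,\dot M(s). \tag{14}$$

Integrate (14) and sum over $j$. By injectivity and (13), the first term on the right contributes at most $\frac12(Y(s_-)^2-Y(s_+)^2)$. For the second term, summation by parts and (11) give

$$\sum_{j<J}j\big(M(s_{j+1})-M(s_j)\big)=\sum_{j<J}\big(M(s_J)-M(s_j)\big)\le b+\sum_{j\ge2}\min\{b,Ce^{-j/2}\Lambda/b\}.$$

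Using $\min\{u,v\}\le u^{7/8}v^{1/8}$, this is at most

$$b+C\sqrt b\,(b^2\Lambda)^{1/8}\le C\sqrt b\,(1+b^2\Lambda).$$

Since $\int_{s_-}^{s_+}M\dot M=\frac32b^2$, we obtain

$$\tfrac32b^2+\tfrac18\varrho b^2\Lambda\le\tfrac12\big(Y(s_-)^2-Y(s_+)^2\big)+C\delta\sqrt b\,(1+b^2\Lambda).$$

For large $C_0$, the term containing $\Lambda$ on the right is absorbed on the left. By (12),

$$\tfrac32b^2+\tfrac1{32}\varrho b^3\le\tfrac12\big(Y(s_-)^2-Y(s_+)^2\big)+C\delta\sqrt b .$$

*Step 6: Summation.* Sum over $b=\frac12,\frac14,\dots,b_0$, where $\sqrt\delta\le b_0<2\sqrt\delta$. The $Y$ terms telescope, and $Y\le1$. Hence

$$\tfrac12(1-b_0^2)+\varrho/256\le\tfrac12+C\delta .$$

So $\varrho\le C\delta$, a contradiction for large $C_0$.

### C. Proof of Lemmas 1–4

*Lemma 1.* Let $V=(e^T\Pi e)^{1/2}$. By (4) and (5),

$$\dot V\le-cV/\delta+C\|\dot x\|,\qquad\|\dot x\|\le C(1+\|x\|+V).$$

For a large constant $C'$ and all small $\delta$, the quantity $V-C'\delta(1+\|x\|)$ is initially negative and has negative derivative whenever it is zero. This proves the lemma.

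We also need a consequence of (4). Suppose that $\|e(t_0)\|=O(\delta)$ and $|\dot x_j-q|\le\sigma$ on $[t_0,t]$, where $q$ and $\dot q$ are $O(1)$. Variation of constants gives

$$e_{ij}(t)=\delta\tau_{ij}q(t)+O\big(\delta(\sigma+\delta+e^{-c(t-t_0)/\delta})\big). \tag{15}$$

*Lemma 2.* Suppose that $t$ is the first time with $\|x\|=1$, and let $t_0$ be the last earlier time with $\|x\|=5/4$. On $[t_0,t]$, Lemma 1 gives $\dot x=-x^\perp+O(\delta)$, so $t-t_0\ge c$. By (15), at time $t$,

$$e_{12}=\delta\tau_{12}x_1+O(\delta^2),\qquad e_{21}=-\delta\tau_{21}x_2+O(\delta^2).$$

Therefore

$$x^T\dot x\ge x_1e_{12}-x_2e_{21}-2c_1\delta\ge\delta\big(\min\{\tau_{12},\tau_{21}\}-2c_1\big)-O(\delta^2).$$

This is positive for small $c_1$ and $\delta$, contradicting the choice of $t$.

*Lemma 3.* The implicit constants here do not depend on $c_2$. Work up to the first exit from the region

$$\big|\|z\|-1\big|<1/5,\qquad|n|<2U\delta .$$

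By Lemma 1, all estimates lie where the approximation (6) holds. The $n$-coordinates of the estimates of players 1 and 2 are

$$n_1=n+e_{12}/\sqrt2,\qquad n_2=n-e_{21}/\sqrt2 .$$

Since $\delta\le c_2\mu$,

$$\begin{aligned}\dot z_1&=-z_2-\mu z_1-\mu\lambda(z)\frac{n_1-n_2}{2\tau\delta}+O(c_2\mu),\\ \dot z_2&=z_1-\mu z_2+O(c_2\mu),\\ \dot n&=-\mu\lambda(z)\frac{n_1+n_2}{2\tau\delta}+O(c_2\mu).\end{aligned}$$

At $|n|=2U\delta$, both $n_1$ and $n_2$ have the sign of $n$ and magnitude at least $\delta$. Since $\lambda\ge8/3$, $|n|$ strictly decreases there if $c_2$ is small. No exit occurs through this boundary.

Both $\dot x_1$ and $\dot x_2$ equal $-z_2/\sqrt2+O(\mu)$. By (15),

$$n_1-n_2=-2\tau\delta z_2+O\big(\delta(\mu+e^{-ct/\delta})\big).$$

With $\Delta(t)=\mu(c_2+e^{-ct/\delta})$, it follows that

$$\dot z_1=-z_2-\mu z_1+\mu\lambda(z)z_2+O(\Delta).$$

In polar coordinates $z=r(\cos\vartheta,\sin\vartheta)$,

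$$\dot r=\mu(1-r+4r\sin2\vartheta-\cos4\vartheta)+O(\Delta),\qquad\dot\vartheta=1+O(\mu).$$

The standard averaging substitution [15]

$$\tilde r=r+\mu\big(2r\cos2\vartheta+\tfrac14\sin4\vartheta\big)$$

gives $\dot{\tilde r}=\mu(1-\tilde r)+O(\Delta)$. Integrating, $|r(t)-1|\le1/10+O(c_2)$, uniformly in $t$. For small $c_2$ this is less than $1/5$, so no exit occurs.

*Lemma 4.* Both maps are Lipschitz, so it suffices to examine their Jacobians almost everywhere.

The symmetric part of the Jacobian of the first term of $\mathcal A$ vanishes outside $3<\|z\|<4$, and has norm $\|z\|/2\le2$ there. The second term is the gradient of a convex function. On that annulus its Hessian has eigenvalues $6$ and $6(\|z\|-2)/\|z\|\ge2$. Thus $\mathcal A$ is monotone.

For $|u|>6U$, the function $\mathcal B$ is locally constant. For $|u|<6U$, we have $\partial_u\mathcal B\ge8/(3\tau)$ and $\|\nabla_z\mathcal B\|\le C$. The quadratic form of the second Jacobian at a vector $\xi$ is then at least

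$$\frac{8\xi_n^2}{3\tau\delta}-C|\xi_n|\,\|\xi\|\ge-C\delta\|\xi\|^2 .$$

### D. Proof of Theorem 3

By Remark 1, it suffices to construct a game in $\mathcal G(\rho/2,\omega)$ that misses by $4r/5$. For $S>0$, rescale space by $r$, the field by $S$, and time by $r/S$. This replaces $\varepsilon$ and $\rho$ by

$$\delta=\varepsilon S/r,\qquad\mu=\rho r/S .$$

We choose a large constant $C_1$, then a small constant $\kappa$, and then a large constant $C_2$, which serves as $C$ in the theorem.

*Case 1: $\varepsilon\omega(r)^2/r^2\ge C_1\rho$.* This always holds when $N=2$. Use two active players and set

$$S=2r\sqrt{\rho/(c_1\varepsilon)},\qquad F(x)=\rho x+S\mathcal A(x/r).$$

Then $\delta=2\sqrt{\varepsilon\rho/c_1}$ is small, and $\mu=c_1\delta/4$. Lemma 2 applies, with half of its tolerance unused. Also $S\le2\omega(r)/\sqrt{c_1C_1}$. For large $C_1$, the $\mathcal A$ term therefore varies over distance $d$ by at most

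$$\tfrac18\omega(r)\min\{1,d/r\}. \tag{16}$$

*Case 2: $N\ge3$ and $\varepsilon\omega(r)^2/r^2<C_1\rho$.* Use three active players. Set $S=\kappa\omega(r)$, $\ell=\varepsilon S$, and

$$F(z,n)=\rho\,(z,n)+\big(S\mathcal A(z/r),\ \rho r\,\mathcal B(z/r,n/\ell)\big).$$

For small $\kappa$, the bound (16) holds and $\delta/\mu\le\kappa^2C_1\le c_2$. Moreover, $\varepsilon\omega(r)/r\le\sqrt{C_1\varepsilon\rho}\le1$, so

$$C_2\rho r\le\omega(\varepsilon\omega(r))\le\min\{\omega(r),\ \omega(\ell)/\kappa\}.$$

Thus $\mu\le1/(\kappa C_2)$ and $\rho r\le\omega(\ell)/(\kappa C_2)$. For large $C_2$, the rescaled field satisfies (5) and Lemma 3 applies. The $\mathcal B$ term varies over distance $d$ by at most

$$C\rho r\min\{1,d/\ell\}\le\tfrac18\omega(\ell)\min\{1,d/\ell\}. \tag{17}$$

In both cases, put $F_j=\rho x_j$ for the remaining players, and define

$$f_i(x)=\int_0^{x_i}F_i(u,x_{-i})\,du .$$

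Lemma 4 gives $\rho/2$-strong monotonicity, and hence convexity in $x_i$. Condition (3) follows from (1), (16), and (17).

Take the initial states from Lemma 2 or Lemma 3, with the inactive coordinates and their estimates near 0. Since $F-\rho\,\mathrm{id}$ is bounded, the resulting actions and estimates are uniformly bounded. Choose a feasible box containing them and the origin in its interior. The penalty is then never active, and $x^*=0$ for every $\alpha$.

### E. Proof of Theorem 4

Use the reductions and constants of Appendix D. Pass to a subsequence on which the same case always occurs, and put $\Omega_m=S_m/r_m$. In either case, $\Omega_m\to\infty$, $\delta_m\to0$, and $\ell_m=\varepsilon_mS_m\to0$.

Thin the sequence so that $\Omega_m$ increases, $r_m$ and $\ell_m$ decrease, and $\sum_m\delta_m$ is small. Require also that at each step $\omega(r_m)$ and $\omega(\ell_m)$ at least halve, while $\omega(r_m)/r_m$ and $\omega(\ell_m)/\ell_m$ at least double. With $\Omega_0=0$, define in Case 2

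$$F=\rho\,\mathrm{id}+\sum_{m\ge1}\Big((\Omega_m-\Omega_{m-1})\,r_m\mathcal A(z/r_m),\ \ \rho r_m\mathcal B(z/r_m,n/\ell_m)\Big).$$

In Case 1, take $z=(x_1,x_2)$ and omit the second component.

Every term vanishes at 0, so (16) and (17) show that the series converges uniformly. By Lemma 4, $F$ is strongly monotone with constant $\rho(1-C\sum_m\delta_m)\ge\rho/2$. Splitting the sum at $r_m=d$ and using the two geometric conditions gives

$$\sum_m\omega(r_m)\min\{1,d/r_m\}\le4\omega(d).$$

The same holds with $\ell_m$ in place of $r_m$. Hence (16) and (17) imply (3).

It remains to verify Lemma 2 or Lemma 3 in the units of level $m$.

1) The $\mathcal A$ terms of index at most $m$ sum to exactly $z^\perp$ on $\|z\|\le2$. Their sum has norm at most $4\|z\|$ everywhere.

2) The $\mathcal B$ terms of index less than $m$ sum to at most $\Gamma_m|n|/\Omega_m$ in absolute value, where $\Gamma_m$ depends only on the earlier levels. Since $\mu_m=\rho/\Omega_m$, this is at most $(3U\Gamma_m\delta_m/\rho)\mu_m$ on $|n|\le3U\delta_m$. Choose level $m$ late enough in the original sequence that this bound is at most $c_2\mu_m/2$ and that $\Gamma_m\le\Omega_m$.

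3) The supremum norms of the terms tend to zero. Choose the later levels so that the terms of index greater than $m$ total at most $c_1\delta_m/2$ in Case 1, or $c_2\mu_m/2$ in Case 2.

These requirements can be met inductively. For 3), it suffices to give level $l>m$ a fraction $2^{-l}$ of the allowance of level $m$, so that each new level faces finitely many conditions.

The rescaled field then satisfies (5) and lies within the tolerance of the relevant lemma at every level. Define the costs and one sufficiently large box as in Appendix D. The initial states at level $m$ have norm $O(r_m)$, which completes the proof.
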